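# Breaking the Curse of Dimensionality in Masked Self-Supervised Learning via Two Mask Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing model-free guarantees for augmentation-based pretraining need a number of samples polynomial in the augmentation complexity $\kappa$. For random masking, $\kappa$ is exponential in the number of visible tokens. We remove this dependence using only spectral information about the data. Consider any distribution on sequences of length $n$ over an alphabet of polynomial size, whose masking operator at keep rate $q$ has at most $d$ eigenvalues close to $1$. At every keep rate $p$ that is smaller than $q$ by a polylogarithmic factor, $d\cdot n^{O(\log n)}$ unlabeled samples suffice to learn the law of the masked views. They also yield an $O(d)$-dimensional encoder whose linear probes approximate every bounded soft-invariant target. The views may contain $n/\mathrm{polylog}(n)$ tokens. We complement this with two lower bounds. A spectral gap at the rate $p$ alone can leave the sample complexity exponential, and the exponent in our upper bound has the optimal order. The key step shows that, after a small part of the data is removed, a spectral gap forces the optimal masked-token predictor to be close to a polynomial of logarithmic degree.

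## 1 Introduction

Masked pretraining works with datasets that are tiny compared with the space of masked inputs. Two training sequences almost never produce the same view, yet the learned representation generalizes to new sequences. A basic theoretical question is whether the augmentation can account for this, or whether one must assume that the data fit a particular model class.

The spectral theory of self-supervised learning identifies what should be learned: the top eigenspace of an operator defined by the augmentation and the data (HaoChen et al., 2021; Johnson et al., 2023). Saunshi et al. (2022) argued that guarantees for learning it are vacuous unless they involve a model class. Zhai et al. (2024) proved guarantees that involve no model class and depend instead on an augmentation complexity $\kappa$. However, $\kappa^2=(1+p)^n$ already for the uniform hypercube when each token is kept with probability $p$. They named this exponential growth as the main limitation of their theory, and conjectured that it disappears when the augmentation captures low-dimensional structure in the data.

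This work proves a version of that conjecture. Here low-dimensional structure means only that the augmentation operator has few large eigenvalues. We assume no latent variable model, graphical structure or decay of correlations. The analysis uses two mask ratios, which play different roles:

- **The lighter mask, with keep rate $q$, measures the data.** We count the eigenvalues of its operator that exceed $1-\gamma$, and call the count $d$.
- **The heavier mask, with keep rate $p$, defines the task.** The targets are the functions that are soft invariant under it.

Our first result (Theorem 1) says that a polylogarithmic ratio $q/p$ brings the sample complexity down to $d\cdot n^{O(\log n)}$. For data with entropy $\Omega(n)$, bounds in terms of $\kappa$ are quasi-polynomial only when a view has $\mathrm{polylog}(n)$ tokens. Ours allows views with $n/\mathrm{polylog}(n)$ tokens.

Our second result (Theorem 2) shows that a second mask ratio is needed. When $q=p$, two nearly perfect clusters and a constant spectral gap can still require $n^{\Omega(p^2n)}$ samples. It also shows that the exponent in Theorem 1 is optimal up to a constant factor.

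Both results concern sample complexity. Our estimator is not computationally efficient.

## 2 Problem Setup, the Masking Operator and Its Spectrum

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $P$ be a distribution on $\Sigma^n$, and put $V=n|\Sigma|$. A random set $S\subseteq[n]$ is *$p$-biased* if it contains each index independently with probability $p$. The *view* $x_S$ shows the tokens of $x$ in $S$ and masks the rest. We write $A_p=X_S$ for $X\sim P$ and an independent $p$-biased $S$, and $P_p$ for the law of $A_p$. The mask ratio is $1-p$. The letters $C$ and $c$ denote positive universal constants.

### 2.1 The Operator and the Targets

Following Zhai et al. (2024), define $\Gamma_p:L^2(P)\to L^2(P_p)$ and its adjoint by
$$(\Gamma_pf)(a)=\mathbb E[f(X)\mid A_p=a],\qquad(\Gamma_p^*g)(x)=\mathbb E_S\,g(x_S).$$
The formula for $\Gamma_p^*$ does not involve $P$. Let $1=\lambda_1(p)\ge\lambda_2(p)\ge\dots\ge0$ be the eigenvalues of $\Gamma_p^*\Gamma_p$, padded with zeros. The augmentation complexity is given by $\kappa^2=\max_{x:P(x)>0}\sum_a\Pr[A_p=a\mid X=x]^2/P_p(a)$.

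A target $f=\Gamma_p^*g$ is *$\epsilon$-soft invariant* if $\mathbb E\,\mathrm{Var}(g(A_p)\mid X)\le\epsilon\|g\|^2$. Equivalently, $\|f\|^2\ge(1-\epsilon)\|g\|^2$. Every such target with $|f|\le1$ and $\epsilon\le1/2$ therefore belongs to
$$\mathcal F_p=\{f=\Gamma_p^*g:\ |f|\le1\ \ P\text{-a.s.},\ \ \|g\|_{P_p}^2\le2\}.$$
By Jensen's inequality, the same is true for any augmentation that corrupts the masked view further, for example by flipping tokens.

> **Problem.** Given $N$ i.i.d. samples from an unknown $P$, find a low-dimensional encoder $\hat\Psi$ with small worst-case approximation error
> $$\mathrm{err}(\hat\Psi;\mathcal F_p)=\sup_{f\in\mathcal F_p}\min_w\|w^\top\hat\Psi-f\|_P^2.$$

### 2.2 The Spectral Assumption

> **Assumption 1.** For given $q\in(0,1)$, $\gamma\in(0,1]$ and $d\ge1$, we have $\lambda_{d+1}(q)\le1-\gamma$.

Every distribution satisfies this for some $d$. It says that the augmentation graph at rate $q$ has at most $d$ nearly disconnected parts. It places no condition on the exponentially many eigenvalues below $1-\gamma$, all of which contribute to $\kappa^2\ge\sum_i\lambda_i$.

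## 3 Learning Guarantees for an Arbitrary Data Distribution

> **Theorem 1.** Let $P$ satisfy Assumption 1. Let $k\ge1$ be an integer, $\delta,\beta\in(0,1/2)$ and $\ell=\log(Vd/\delta)$. Suppose that
> $$\frac qp\ \ge\ \frac{C\,k^3\ell^4}{\gamma^2\delta^5}\Big(\frac V\delta\Big)^{2/k},\qquad N\ \ge\ C\Big(\frac{d\,V^{k+2}\,\ell}{\delta^3}+\frac{\log(1/\beta)}{\delta^2}\Big).\tag{1}$$
> There is an estimator, depending only on the samples and these parameters, that outputs a distribution $Q$ on $\Sigma^n$ and an encoder $\hat\Psi$ of dimension $K\le Cd/\delta$ such that, with probability at least $1-\beta$,
> $$\mathrm{TV}(P_p,Q_p)\le\delta\qquad\text{and}\qquad\mathrm{err}(\hat\Psi;\mathcal F_p)\le\delta.$$
> Moreover, $\hat\Psi(x)$ is a probability vector for each $x$, and the probes can be taken in $[-1,1]^K$.

*Remark.* Fix $\gamma$ and $\delta$. Taking $k=\lceil\log V\rceil$ requires a ratio $q/p$ of order $\log^7(Vd)$ and gives $N=d\,V^{O(\log V)}$. Taking $k$ constant gives polynomial sample complexity, at a ratio that is an arbitrarily small power of $V$ times $\log^4(Vd)$.

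The downstream stage is also free of $\kappa$. Suppose we have $N'$ labels in $[-1,1]$ with conditional mean $f\in\mathcal F_p$. Since $\|w\|_2\le\sqrt K$ and $\|\hat\Psi\|_2\le1$, the standard Rademacher bound shows that least squares over $[-1,1]^K$ has expected prediction error at most $\delta+O(\sqrt{K/N'})$.

➢ **Proof Sketch of Theorem 1.** Full proofs are in Appendix B. We need two notions. For a distribution $\nu$ on $\Sigma^n$ and disjoint sets $B,B'\subseteq\Sigma^n$, define their *overlap*
$$\mathrm{ov}_q(B,B')=\sum_a\min\big\{\Pr\nolimits_\nu[A_q=a,X\in B],\ \Pr\nolimits_\nu[A_q=a,X\in B']\big\}.$$
A *pattern* $\xi$ of size $j$ assigns tokens to $j$ positions, and $[\xi]$ is the set of sequences that agree with it. There are at most $2V^k$ patterns of size at most $k$.

> **Definition 1.** A distribution $\nu$ is **$\varphi$-connected at rate $q$** if $\mathrm{ov}_q(B,B^c)\ge\varphi\min\{\nu(B),\nu(B^c)\}$ for every $B$.

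> **Definition 2.** A distribution $\nu$ is **$(k,u)$-regular** if, for every pattern $\xi$ of size at most $k$ with $\nu([\xi])>0$ (including the empty pattern) and all functions $f,h$,
> $$\mathrm{Var}_\nu(f(X)\mid X\in[\xi])\le32\,\mathbb E_\nu\big[(f(X)-h(A_u))^2\mid X\in[\xi]\big].$$

The first two steps reduce $P$ to a mixture of a few regular distributions.

**Lemma 1 (Decomposition).** *Under Assumption 1, there are at most $2d/\delta$ disjoint sets, of total mass at least $1-\delta$, such that $P$ conditioned on any one of them is $\varphi$-connected at rate $q$, where $\varphi=\gamma\delta/(4\log_2(4d/\delta))$.*

**Lemma 2 (Pruning).** *Let $\nu$ be $\varphi$-connected at rate $q$, with $0<\varphi\le1$. Put $L=\log(8V^k/\delta)$ and $u=q\varphi^2/(256L^2)$. There is a set $\Omega$ with $\nu(\Omega)\ge1-\delta$ such that $\nu(\cdot\mid\Omega)$ is $(k,u)$-regular.*

The next step is the main one. A *polynomial of degree at most $k$* on views is a linear combination of the indicators $\mathbf 1\{a\text{ shows }\xi\}$ over patterns of size at most $k$.

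**Proposition 3 (Polynomial approximation).** *Let $\nu$ be $(k,u)$-regular with $u<1$, and let $2048(k+1)p\le u$. For every $f$ there is a polynomial $G$ of degree at most $k$ with*
$$\big\|\mathbb E_\nu[f(X)\mid A_p]-G\big\|_{\nu_p}\le\Big(\frac{2048(k+1)p}{u}\Big)^{(k+1)/2}\|f\|_\nu.$$

The conditional expectation is a ratio of two exponentially large sums, and we have no direct control of its derivatives. We argue in the dual. We expand a function $w$ that is orthogonal to all such polynomials in the Fourier basis of the *mask*. Regularity bounds one part of each level of $w$ by the levels above it. Orthogonality bounds the other part by the levels below it. A maximum principle then makes level zero, which is $\Gamma_p^*w$, exponentially small in $k$.

Applying Proposition 3 to each token in turn gives a short description of the law of the views.

**Lemma 4 (Covering).** *Suppose $2048(k+1)s\le u(\delta/V)^{2/k}$. There is a set $\mathcal N$ of $(k,u)$-regular distributions with $\log|\mathcal N|\le CV^{k+2}\ell$ such that every $(k,u)$-regular $\nu$ satisfies $\mathrm{TV}(\nu_s,\nu'_s)\le4\delta$ for some $\nu'\in\mathcal N$.*

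The estimator fits a mixture of members of $\mathcal N$ to views at a rate $s$ of order $p/\delta^3$. The encoder is the posterior distribution of the mixture component, averaged over views.

## 4 Lower Bounds for Model-Free Pretraining

Say that a learner *succeeds with budget $(N,D)$* on a family of distributions if, for every $P$ in the family, it uses $N$ samples and outputs a $D$-dimensional encoder with $\mathrm{err}(\hat\Psi;\mathcal F_p)\le10^{-3}$ with probability at least $0.9$. The dimension must be counted, because the one-hot encoding of $\Sigma^n$ needs no samples.

> **Theorem 2.** Let $n$ be a sufficiently large prime and $|\Sigma|=n$.
>
> **(a)** For every $p\in[n^{-1/3},1/4]$, success on all distributions with $\lambda_3(p)\le25/27$ requires
> $$N+D\ge c\,n^{p^2n/1000}.$$
> **(b)** For every $p\in[n^{-1/8},1/2]$, success on all distributions with $\lambda_3(1/2)\le5/6$ requires
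> $$N+D\ge c\,n^{\log n/(8\log(1/p))}.$$

*Remark.* Let $n^{-1/8}\le p\le(\log n)^{-15}$. For the family in (b), the first condition in (1) holds with $k=\lceil10\log n/\log(1/p)\rceil$ when $n$ is large. The optimal budget for that family is therefore
$$N+D=n^{\Theta(\log n/\log(1/p))}.$$
At $p=(\log n)^{-15}$, a constant gap at rate $1/2$ thus gives $n^{\Theta(\log n/\log\log n)}$, while a constant gap at rate $p$ alone gives at least $\exp(n/\mathrm{polylog}(n))$.

➢ **Proof Sketch of Theorem 2.** The sequence consists of blocks. Each block holds a random address, encoded by a Reed–Solomon code, and a noisy tag. The tag is the class label multiplied by the entry of a random table at that address. With the tables, the label can be read from a view. Without them, a sample with new addresses says nothing about its label. In (a) the code sits at its decoding threshold. Each long address is then readable with constant probability, which reveals the label, and lost with constant probability, which gives the spectral gap. The full proof is in Appendix C.

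## 5 Comparison with the Augmentation Complexity

By the inequalities of Jensen and Shearer,
$$\log\kappa^2\ge I(X;A_p)=\mathbb E_SH(X_S)\ge pH(X).$$
So $\kappa=e^{\Omega(pn)}$ for all data with entropy $\Omega(n)$. The count $d$ can be far smaller.

**Example 1.** For the uniform hypercube, $\kappa^2=(1+p)^n$ (Zhai et al., 2024, Example 1). Assumption 1 holds with $d=1$ and $q=\gamma=1/2$.

**Example 2.** Let $P$ be any mixture of $d$ distributions, each satisfying the Poincaré inequality
$$\mathrm{Var}(f)\le C_0\sum_i\mathbb E\,\mathrm{Var}(f\mid X_{-i})\quad\text{for all }f.$$
Then Assumption 1 holds with $q=1/2$ and $\gamma=1/(1+C_0)$ (Appendix D). The components may have interactions of any order, and the weights are arbitrary. No separation between components is needed, and nothing is assumed about their conditional distributions.

## 6 Conclusion

The spectrum of the masking operator at one rate controls the sample complexity of pretraining at a polylogarithmically smaller keep rate, with no model class and no dependence on $\kappa$. A spectral gap at a single rate does not.

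Two recent works are closest to ours. Chandrasekaran et al. (2026) prove low-degree approximation for noise-stable functions of the clean sample. Their results hold at constant mask ratios and give efficient algorithms, but they assume a Poincaré inequality under every pinning of the coordinates. Koehler et al. (2024) use a higher-order spectral gap to sample from a distribution once its scores or conditionals have been estimated, and they estimate these within parametric families. Here a gap alone makes the conditionals learnable. Appendix A discusses other work.

**Limitations and open problems.** Theorem 1 does not cover constant keep rates, and its constants and logarithmic factors are too large to give useful numbers at practical sequence lengths. Theorem 2(a) rules out $q/p=1$, but we do not know whether a large constant ratio suffices. The estimator searches a large finite family, and we make no claim about gradient-based training. Our lower bounds use an alphabet of size $n$.

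## Appendix A. Related Work

**Sample complexity of pretraining.** HaoChen et al. (2021) control generalization through the Rademacher complexity of an encoder class, and Cabannes et al. (2023) through a prescribed kernel. Zhai et al. (2025) extend the operator view of Zhai et al. (2024) to general contexts. For masked models, Wu and Cai (2026) avoid the curse of dimensionality for mixtures of hidden Markov trees. Sheriff (2026) does so for stationary sources in which influence decays exponentially with distance. To our knowledge, Theorem 1 is the first bound that is subexponential in the number of visible tokens and assumes only a spectral gap.

**Sources of the techniques.** Lemma 1 uses recursive sparse cuts (Kannan et al., 2004), and is a variant of the partition into expanders of Oveis Gharan and Trevisan (2014). Lemma 2 adapts the classical derivation of exponential concentration from a spectral gap (see Aida and Stroock, 1994) and the idea of expander pruning (Saranurak and Wang, 2019).

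Iterating a Poincaré inequality on polynomials with centered derivatives appears in Kothari et al. (2018) and Li and Liu (2021). Fathi (2021) uses a related iteration to compare a distribution with a Gaussian. The test polynomials in Proposition 3 are a version of this construction for masks. The new point is the two-sided recursion, which approximates a conditional expectation under an unknown law. Hsieh et al. (2026) pass from low-degree information to total variation for permutation-invariant laws compared with a product law.

The unseen-address argument in Theorem 2 is standard, and is close in spirit to Saunshi et al. (2022). Holmgren and Wein (2021) used error-correcting codes to hide structure from low-degree statistics.

## Appendix B. Proofs for Section 3

### B.1 Thinning a View

For $r\in(0,1]$, let $(U_rg)(a)$ be the mean of $g$ over the views obtained from $a$ by keeping each visible token independently with probability $r$. This operator does not depend on the data distribution, and $\Gamma_q^*U_r=\Gamma_{rq}^*$.

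**Lemma 5.** *Fix $x$, let $S$ be $q$-biased, and put $\Delta=U_rg(x_S)-\Gamma_{rq}^*g(x)$. If $g$ takes values in an interval of length $b$, then $\mathbb Ee^{t\Delta}\le e^{rb^2t^2/8}$ for all real $t$. In particular, $\mathbb E\Delta^2\le rb^2/4$.*

*Proof.* We use Finner's (1992) inequality. Suppose each $h_R>0$ depends only on the independent variables indexed by $R\subseteq[n]$, and the weights $c_R\ge0$ satisfy $\sum_{R\ni i}c_R=1$ for every $i$. Then $\mathbb E\prod_Rh_R^{c_R}\le\prod_R(\mathbb Eh_R)^{c_R}$.

Let $R$ be $r$-biased, so that $U_rg(x_S)=\mathbb E_R\,g(x_{S\cap R})$. Take $c_R=\Pr[R]/r$ and $h_R=e^{trg(x_{S\cap R})}$. Finner's inequality, Jensen's inequality and Hoeffding's lemma give
$$\log\mathbb E_Se^{tU_rg(x_S)}\le\frac1r\mathbb E_R\log\mathbb E_Sh_R\le\frac1r\log\mathbb E_{R,S}h_R\le t\,\Gamma^*_{rq}g(x)+\frac{rb^2t^2}8.$$
The variance bound follows by letting $t\to0$. ∎

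### B.2 Proof of Lemma 1

Put $\tau=\delta/(2d)$ and start from the trivial partition. While some cell $E$ has $P(E)\ge\tau$ and $P(\cdot\mid E)$ is not $\varphi$-connected at rate $q$, split it into sets $B,B'$ with
$$\mathrm{ov}_q(B,B')<\varphi\min\{P(B),P(B')\}.$$
Here overlaps are computed under $P$. The process terminates. At most $2d/\delta$ final cells have mass at least $\tau$, and each of them is $\varphi$-connected. Let $\mu$ be the total mass of the other cells, which we call small.

Let $X,X'$ be conditionally i.i.d. given $A_q$, and let $\pi$ be the probability that they lie in different final cells. For disjoint $B,B'$,
$$\Pr[X\in B,X'\in B']=\sum_a\frac{\Pr[A_q=a,X\in B]\,\Pr[A_q=a,X\in B']}{P_q(a)}\le\mathrm{ov}_q(B,B').\tag{2}$$
Each time a point lies on the lighter side of a split, the mass of its cell is at least halved. This happens at most $\log_2(2/\tau)$ times. Summing (2) over all splits gives
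$$\pi\le2\varphi\log_2(2/\tau)=\gamma\delta/2.$$

Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions of $\Gamma_q^*\Gamma_q$. For a small cell $E$, Assumption 1 and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Pr[X,X'\in E]=\langle\mathbf 1_E,\Gamma_q^*\Gamma_q\mathbf 1_E\rangle&\le(1-\gamma)P(E)+\gamma\sum_{i\le d}\langle\mathbf 1_E,\psi_i\rangle^2\\&\le(1-\gamma)P(E)+\gamma\tau\sum_{i\le d}\mathbb E[\psi_i^2\mathbf 1_E].\end{aligned}$$
Summing over the small cells yields $\pi\ge\gamma\mu-\gamma\tau d=\gamma(\mu-\delta/2)$. Hence $\mu\le\delta$. ∎

### B.3 Proof of Lemma 2

All overlaps in Steps 1 and 2 are computed under $\nu$.

**Step 1: sets that are not too small overlap at rate $u$.** We show that, for disjoint $B,B'$,
$$\min\{\nu(B),\nu(B')\}\ge e^{-L}\quad\Longrightarrow\quad\mathrm{ov}_u(B,B')\ge\tfrac12\min\{\nu(B),\nu(B')\}.\tag{3}$$

Any guess of $\mathbf 1\{X\in E\}$ from $A_q$ is wrong with probability at least $\mathrm{ov}_q(E,E^c)$. Integrating over level sets shows that, for all $f$ and $h$,
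$$\mathbb E|f(X)-h(A_q)|\ge\varphi\int\min\{\nu(f>y),\nu(f\le y)\}\,dy=\varphi\,\mathbb E|f-\mathrm{med}(f)|.\tag{4}$$

Put $r=u/q$. Let $g$ be a function on views with values in $[0,1]$, let $W=\Gamma_u^*g$, and let $\mu$ be a median of $W$. For $t=\pm\varphi/(2\sqrt r)$, set
$$f=e^{t(W-\mu)},\qquad h=e^{t(U_rg-\mu)}.$$
Then $1$ is a median of $f$, and $h(A_q)=f(X)e^{t\Delta}$ with $\Delta$ as in Lemma 5. Conditionally on $X$ we have $\mathbb Ee^{t\Delta}\ge1$, so
$$\mathbb E[(e^{t\Delta}-1)^2\mid X]\le e^{rt^2/2}-1\le rt^2=\varphi^2/4.$$
Now (4) gives $\varphi(\mathbb Ef-1)\le\frac\varphi2\mathbb Ef$, so $\mathbb Ef\le2$.

If $\nu(B)\ge e^{-L}$, then $\mathbb E[f\mid B]\le2e^L\le e^{2L}$. Jensen's inequality for both signs of $t$ gives
$$\big|\mathbb E[W\mid B]-\mu\big|\le4L\sqrt r/\varphi=1/4.$$
The same holds for $B'$. Since $g$ was arbitrary, the laws of $A_u$ given $B$ and given $B'$ are within total variation $1/2$. This implies (3).

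**Step 2: pruning.** Start with $\Omega=\Sigma^n$. Suppose that, for some pattern $\xi$ of size at most $k$, the set $\Omega\cap[\xi]$ splits into $B$ and $R$ with
$$\nu(B)\le\nu(R)\quad\text{and}\quad\mathrm{ov}_u(B,R)<\tfrac12\nu(B).$$
Remove $B$ from $\Omega$ and charge it to $\xi$. Repeat until no such split exists. By (3), each removed set has mass below $e^{-L}$.

Fix $\xi$, and let $(B_1,R_1),(B_2,R_2),\dots$ be the splits charged to it, in order. The sets $R_j$ decrease, and every later $B_i$ lies in $R_j$. Put $E_j=B_1\cup\dots\cup B_j$. Overlap is monotone and subadditive in each argument, so
$$\mathrm{ov}_u(E_j,R_j)\le\sum_{i\le j}\mathrm{ov}_u(B_i,R_i)<\tfrac12\nu(E_j).$$
Suppose $\nu(E_j)$ reaches $e^{-L}$, and take the first such $j$. Then $\nu(E_j)<2e^{-L}$, and (3) forces $\nu(R_j)<\nu(E_j)$. So the total mass charged to $\xi$ is always below $4e^{-L}$. Summing over patterns, the removed mass is at most $8V^ke^{-L}=\delta$.

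**Step 3: regularity.** At termination, every defined conditional law $\nu(\cdot\mid\Omega\cap[\xi])$ with $\xi$ of size at most $k$ is $\frac12$-connected at rate $u$. Consider the reversible Markov chain $X\to A_u\to X'$ under such a law. The identity in (2) with $B'=B^c$, together with $yz/(y+z)\ge\frac12\min\{y,z\}$, shows that its conductance is at least $1/4$.

Cheeger's inequality states that the spectral gap of a reversible chain is at least half its squared conductance (Sinclair and Jerrum, 1989). The gap is therefore at least $1/32$. The Dirichlet form of this chain is $\mathbb E\,\mathrm{Var}(f\mid A_u)$, which is at most $\mathbb E(f(X)-h(A_u))^2$ for every $h$. This is Definition 2. ∎

### B.4 Proof of Proposition 3

Let $S$ be $p$-biased, and use the orthonormal basis
$$\chi_I(S)=\prod_{i\in I}\frac{\mathbf 1\{i\in S\}-p}{\sigma},\qquad\sigma=\sqrt{p(1-p)}.$$
Every function $w$ on views has an expansion $w(x_S)=\sum_Iw_I(x)\chi_I(S)$, with $w_\varnothing=\Gamma_p^*w$. Define nonnegative numbers by
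$$a_j(w)^2=\sum_{|I|=j}\|w_I\|_\nu^2,\qquad b_j(w)^2=\sum_{|I|=j}\mathbb E\,\mathrm{Var}(w_I\mid X_I),\qquad c_j(w)^2=\sum_{|I|=j}\big\|\mathbb E[w_I\mid X_I]\big\|_\nu^2.$$
Then $a_j^2=b_j^2+c_j^2$ and $\sum_ja_j(w)^2=\|w\|_{\nu_p}^2$. Put $r=p/u$ and $\theta=\sqrt{32(k+1)r}$. The hypothesis says that $8\theta\le1$.

**Step 1: regularity bounds $b_j$ by the higher levels.** We show that, for every $w$ and every $j\le k$,
$$b_j(w)\le\sum_{m\ge1}\theta^ma_{j+m}(w).\tag{5}$$

Fix $I$ with $|I|=j$. Generate $S$ by thinning a $u$-biased set $S'$ at rate $r$, and let $\chi'_J$ be the corresponding basis for $S'$. A direct computation gives
$$\mathbb E[\chi_{\{i\}}(S)\mid S']=\rho\,\chi'_{\{i\}}(S'),\qquad\rho^2=r\,\frac{1-u}{1-p}\le r.$$
For fixed $x$, define
$$h=\mathbb E\big[w(x_S)\chi_I(S)\,\big|\,S'\setminus I\big]=\sum_{J\cap I=\varnothing}\rho^{|J|}\,w_{I\cup J}(x)\,\chi'_J(S').$$
The first expression shows that $h$ depends only on $x_I$ and the view $x_{S'}$. So, conditionally on $X_I$, it is an admissible function in Definition 2. Taking $f=w_I$ there and averaging over $X_I$ gives
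$$\mathbb E\,\mathrm{Var}(w_I\mid X_I)\le32\sum_{J\ne\varnothing,\ J\cap I=\varnothing}r^{|J|}\|w_{I\cup J}\|_\nu^2.$$
Sum over $I$ and use $\binom{j+m}m\le(k+1)^m$:
$$b_j(w)^2\le32\sum_{m\ge1}\binom{j+m}mr^ma_{j+m}(w)^2\le\sum_{m\ge1}\theta^{2m}a_{j+m}(w)^2.$$
This implies (5).

**Step 2: orthogonality bounds $c_j$ by the lower levels.** Let $w$ be orthogonal in $L^2(\nu_p)$ to all polynomials of degree at most $k$. We show that, for $j\le k$,
$$c_j(w)\le\sum_{l<j}(2\theta)^{j-l}a_l(w).\tag{6}$$

For arbitrary functions $g_J$ on $\Sigma^J$, the function
$$G(x_S)=\sum_{|J|\le j}\mathbf 1\{J\subseteq S\}\,g_J(x_J)$$
is a polynomial of degree at most $j$. Its coefficients are
$$G_I(x)=\sigma^{|I|}\sum_{J\supseteq I,\ |J|\le j}p^{|J\setminus I|}g_J(x_J).$$
For $|J|=j$, choose $g_J=\sigma^{-j}\,\mathbb E[w_J\mid X_J]$. Then, in decreasing order of $|I|<j$, choose
$$g_I=-\sum_{J\supsetneq I,\ |J|\le j}p^{|J\setminus I|}\,\mathbb E[g_J\mid X_I].$$
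Values on patterns of probability zero are set to zero. With these choices:

- $G_I=0$ for $|I|>j$;
- $G_I=\mathbb E[w_I\mid X_I]$ for $|I|=j$;
- $\mathbb E[G_I\mid X_I]=0$ for $|I|<j$.

Hence $a_j(G)=c_j(w)$, and $a_l(G)=b_l(G)$ for $l<j$. Applying (5) to $G$, downward induction on $l<j$ gives
$$a_l(G)\le\sum_{m=1}^{j-l}\theta^m(2\theta)^{j-l-m}c_j(w)\le(2\theta)^{j-l}c_j(w).$$
By orthogonality and Parseval's identity,
$$0=\langle w,G\rangle_{\nu_p}=c_j(w)^2+\sum_{|I|<j}\langle w_I,G_I\rangle_\nu.$$
The Cauchy–Schwarz inequality on each level gives $c_j(w)^2\le\sum_{l<j}a_l(w)a_l(G)$, and (6) follows.

**Step 3: the maximum principle.** For $w$ as in Step 2, write $a_j=a_j(w)$. By (5) and (6),
$$a_j\le\sum_{l\ne j}(2\theta)^{|j-l|}a_l\qquad(j\le k).$$
Put $\omega_l=(8\theta)^{\max\{k+1-l,\,0\}}$ and $M=\max_la_l/\omega_l$. Since $8\theta\le1$, we have $\omega_l\le\omega_j(8\theta)^{-|j-l|}$. So for $j\le k$,
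$$\frac{a_j}{\omega_j}\le M\sum_{l\ne j}4^{-|j-l|}\le\frac23M.$$
Either $M=0$, or the maximum is attained at some $l>k$, where $\omega_l=1$. In both cases $M\le\|w\|_{\nu_p}$. Therefore
$$\|\Gamma_p^*w\|_\nu=a_0\le(8\theta)^{k+1}\|w\|_{\nu_p}.$$

Finally, let $w$ be the residual of the orthogonal projection of $\Gamma_pf=\mathbb E_\nu[f\mid A_p]$ onto the polynomials of degree at most $k$. Then
$$\|w\|^2=\langle w,\Gamma_pf\rangle=\langle\Gamma_p^*w,f\rangle\le(8\theta)^{k+1}\|w\|\,\|f\|.$$
Since $(8\theta)^2=2048(k+1)p/u$, this is the claim. ∎

### B.5 Proof of Lemma 4

Put $\eta=\delta/V$, and let $\nu$ be $(k,u)$-regular. Write $A^{<i}$ for the first $i-1$ positions of $A_s$. Given $A^{<i}$, position $i$ is masked with probability $1-s$. Otherwise it has law
$$m_i(y)=\Pr\nolimits_\nu[X_i=y\mid A^{<i}],\qquad y\in\Sigma.$$

By Definition 2, every marginal of $\nu$ is $(k,u)$-regular. Apply Proposition 3 at rate $s$ to the marginal on the first $i-1$ positions, with $f=\Pr_\nu[X_i=y\mid X_1,\dots,X_{i-1}]$. This gives a polynomial of degree at most $k$ within $\eta$ of $m_i(y)$ in $L^2$. Clip it to $[0,1]$, round it down to a multiple of $\eta$, and call the result $v_i(y)$. Then $\mathbb E|m_i(y)-v_i(y)|\le2\eta$.

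Normalize $v_i$ to a probability vector $\bar v_i$, using the uniform vector if $v_i=0$. Since $\|v_i-\bar v_i\|_1=|\,\|v_i\|_1-1|\le\|m_i-v_i\|_1$, we have $\mathrm{TV}(m_i,\bar v_i)\le\|m_i-v_i\|_1$. Let $\mu$ be the law on views generated from left to right with $\bar v_i$ in place of $m_i$. Coupling the two processes one position at a time gives
$$\mathrm{TV}(\nu_s,\mu)\le\sum_i\mathbb E_\nu\mathrm{TV}(m_i,\bar v_i)\le2V\eta=2\delta.$$

We now count the possible $\mu$. A clipped and rounded polynomial $G$ is determined by the set
$$\{(a,z):G(a)\ge z\},\qquad z\in\{\eta,2\eta,\dots\}\cap(0,1].$$
These are nonnegativity sets of functions in a vector space of dimension at most $2V^k+1$, so they form a class of VC dimension at most $2V^k+1$. The ground set has at most $(|\Sigma|+1)^n/\eta\le2^VV/\delta$ elements. By Sauer's lemma, there are at most $\exp(CV^{k+1}\ell)$ such sets.

Each $\mu$ is specified by $V$ such functions, so there are at most $\exp(CV^{k+2}\ell)$ possibilities. For each $\mu$ that arises, put into $\mathcal N$ one regular distribution that gives rise to it. The triangle inequality completes the proof. ∎

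### B.6 Proof of Theorem 1

We prove the theorem with both errors at most $270\delta$. Replacing $\delta$ by $\delta/270$ changes only the universal constants.

Take $\varphi$ from Lemma 1 and $L,u$ from Lemma 2, and put $s=p/\delta^3$ and $K=\lfloor2d/\delta\rfloor$. We have $L\le Ck\ell$ and $\varphi\ge c\gamma\delta/\ell$. So the first condition in (1) gives the hypothesis of Lemma 4. In particular, $p\le s\le u$.

**Step 1: learning the views.** By Lemmas 1 and 2, $P$ is within total variation $2\delta$ of a mixture of at most $K$ distributions that are $(k,u)$-regular. Let $\mathcal H$ be the set of mixtures of $K$ members of $\mathcal N$, with weights that are multiples of $1/\lceil K/\delta\rceil$. Replacing the components costs $4\delta$, and rounding the weights costs $\delta$. Hence
$$\min_{Q\in\mathcal H}\mathrm{TV}(P_s,Q_s)\le7\delta,\qquad\log|\mathcal H|\le CdV^{k+2}\ell/\delta.$$

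Draw one view at rate $s$ from each sample, and apply the minimum distance estimator to $\{Q_s:Q\in\mathcal H\}$. By Devroye and Lugosi (2001, Theorem 6.3), its total variation error is at most three times the best error in the class plus $2\zeta$. Here $\zeta$ is the largest difference between empirical and true probabilities over the sets $\{a:Q_s(a)>Q'_s(a)\}$, with $Q,Q'\in\mathcal H$.

By Hoeffding's inequality, a union bound and (1), we have $\zeta\le\delta$ with probability at least $1-\beta$. On this event the output $Q=\sum_{z\le K}\pi_zQ^z$ has regular components and satisfies
$$\mathrm{TV}(P_s,Q_s)\le23\delta.\tag{7}$$
Thinning gives the same bound at rate $p$.

**Step 2: the encoder.** Let $Z$ be the component index under $Q$, and define
$$\hat\Phi_z(a)=\Pr\nolimits_Q[Z=z\mid A_s=a],\qquad\hat\Psi=\Gamma_s^*\hat\Phi.$$
Where $Q_s(a)=0$, let $\hat\Phi(a)$ be any probability vector.

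Fix $f=\Gamma_p^*g\in\mathcal F_p$, and extend $g$ by zero outside the support of $P_p$. Let $\tilde g$ be $g$ clipped to $[-1/\delta,1/\delta]$. Put
$$F=\Gamma_p^*\tilde g,\qquad H=U_{p/s}\,\tilde g,$$
and let $\bar F,\bar H$ be their clippings to $[-1,1]$. For every $x$ we have $\Gamma_s^*H(x)=F(x)$, and Lemma 5 gives
$$\mathbb E[(H(A_s)-F(x))^2\mid X=x]\le(p/s)\,\delta^{-2}=\delta.\tag{8}$$

Under $P$, we have $\mathbb E|f-F|\le\mathbb E|g-\tilde g|\le\delta\|g\|^2\le2\delta$. Since $|f-\bar F|\le\min\{2,|f-F|\}$, it follows that $\mathbb E(f-\bar F)^2\le4\delta$. Together with (8),
$$\mathbb E_P(f(X)-\bar H(A_s))^2\le10\delta.\tag{9}$$

Under $Q^z$, apply Definition 2 with the empty pattern and $h=U_{p/u}\,\tilde g$. By Lemma 5,
$$\mathrm{Var}_{Q^z}(F)\le32(p/u)\,\delta^{-2}\le32\delta.$$
Clipping does not increase variance, so (8) gives $\mathrm{Var}_{Q^z}(\bar H(A_s))\le33\delta$.

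Put $w_z=\mathbb E_{Q^z}\bar H(A_s)\in[-1,1]$. Then $w^\top\hat\Phi(A_s)=\mathbb E_Q[w_Z\mid A_s]$, and Jensen's inequality gives
$$\mathbb E_Q\big(\bar H(A_s)-w^\top\hat\Phi(A_s)\big)^2\le\mathbb E_Q\big(\bar H(A_s)-w_Z\big)^2\le33\delta.$$
The integrand on the left is a function of $A_s$ with values in $[0,4]$. By (7), its mean under $P$ is at most $33\delta+92\delta=125\delta$. Combining this with (9) and averaging over the mask,
$$\|f-w^\top\hat\Psi\|_P^2\le\mathbb E_P\big(f(X)-w^\top\hat\Phi(A_s)\big)^2\le270\delta.$$
This holds for all $f\in\mathcal F_p$ on the event (7). ∎

## Appendix C. Proofs for Section 4

For a distribution $\nu$ and a fixed keep rate, write $\mathrm{gap}(\nu)=1-\lambda_2$. Equivalently, $\mathrm{gap}(\nu)$ is the infimum of $\mathbb E\,\mathrm{Var}(f\mid A)/\mathrm{Var}(f)$ over nonconstant $f$.

**Lemma 6.** *At any fixed keep rate:*

1. *The gap of a product distribution is the smallest gap of its factors.*
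2. *If $\frac12\nu\le\nu'\le\frac32\nu$, then $\mathrm{gap}(\nu')\ge\mathrm{gap}(\nu)/3$.*
3. *A mixture of $d$ distributions, each with gap at least $\gamma$, has $\lambda_{d+1}\le1-\gamma$.*

*Proof.* For part 1, the operator $\Gamma^*\Gamma$ is the tensor product of the operators of the factors.

For part 2, compare the two sides using $\mathrm{Var}(f)=\min_b\mathbb E(f-b)^2$ and $\mathbb E\,\mathrm{Var}(f\mid A)=\min_h\mathbb E(f-h(A))^2$.

For part 3, let $Z$ be the component index. The functions with $\mathbb E[f\mid Z]=0$ form a subspace of codimension at most $d$. On this subspace,
$$\mathbb E\,\mathrm{Var}(f\mid A)\ge\mathbb E\,\mathrm{Var}(f\mid A,Z)\ge\gamma\,\mathbb Ef^2.$$
The Courant–Fischer theorem gives the claim. ∎

### Proof of Theorem 2

**The construction.** Identify $\Sigma$ with the field $\mathbb F_n$. For integers $1\le t\le m<n$, let $\mathcal C\subseteq\mathbb F_n^m$ consist of the evaluations of all polynomials of degree below $t$ at $m$ fixed distinct points. There are $n^t$ codewords, and any $t$ symbols determine a codeword.

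Put $J=\lfloor n/(m+1)\rfloor$, and fix tables $T_1,\dots,T_J:\mathcal C\to\{\pm1\}$. To generate $X$, draw a uniform label $Z\in\{\pm1\}$. Independently for each $j\le J$, draw a uniform codeword $Y_j\in\mathcal C$ and a sign $e_j$ with $\Pr[e_j=1]=3/4$. Block $j$ consists of $Y_j$ followed by the tag $Z\,T_j(Y_j)\,e_j$. Any remaining positions are constant.

Given $Z$, the blocks are independent. Each has density in $[\frac12,\frac32]$ relative to a uniform codeword with an independent uniform sign. By Lemma 6, at any keep rate $q$,
$$\lambda_3(q)\le1-\tfrac13\min\{\mathrm{gap}(\mathrm{Unif}(\mathcal C)),\ 1-q\}.\tag{10}$$

**The target.** Call a block *readable* if its tag and at least $t$ of its code symbols are visible. At keep rate $p$, this has probability $\rho=p\Pr[\mathrm{Bin}(m,p)\ge t]$. We will choose the parameters so that $\rho J\ge100$.

Let $g(a)\in\{\pm1\}$ be the majority vote of the products $\text{tag}_j\cdot T_j(Y_j)$ over the readable blocks, with ties broken in a fixed way. Each vote equals $Ze_j$. Since $\mathbb E\,3^{-e_j/2}=\sqrt3/2$, the Chernoff bound gives
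$$\Pr[g(A_p)\ne Z]\le\big(1-\rho+\rho\sqrt3/2\big)^J\le e^{-\rho J/8}<10^{-5}.$$
The target $f=\Gamma_p^*g$ lies in $\mathcal F_p$, and
$$\mathbb E(f-Z)^2+\mathbb E\,\mathrm{Var}(g\mid X)=\mathbb E(g-Z)^2<4\cdot10^{-5}.$$
In particular, $f$ is $10^{-4}$-soft invariant.

**Success implies prediction of $Z$.** Suppose a learner succeeds with budget $(N,D)$ for every choice of tables. With probability at least $0.9$, some $w$ satisfies $\mathbb E(w^\top\hat\Psi-Z)^2\le0.003$. The sign of $w^\top\hat\Psi$ then has classification error at most $0.003$.

By the VC bound for halfspaces in $\mathbb R^D$, empirical risk minimization on $CD$ further labeled samples finds a classifier with error at most $0.1$, with probability at least $0.9$. So $N+CD$ labeled samples suffice to predict the label of a fresh sample with overall error probability at most $0.3$.

**Prediction needs repeated addresses.** Choose all table entries independently and uniformly. With probability at least $1-J(N+CD)/n^t$, every block of the fresh sample has a codeword that did not occur in that block in training.

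Condition on codewords for which this holds. The table entries used by the fresh sample are then independent uniform signs, independent of the training data. So its label is independent of everything the predictor sees, and the predictor errs with probability $1/2$. It follows that $J(N+CD)/n^t\ge0.4$, and hence
$$N+D\ge c\,n^{t-1}.\tag{11}$$

**Parameters for (b).** Put $y=\log n/(2\log(1/p))\ge4$ and $m=t=\lfloor y\rfloor-1$. Then $\rho=p^{t+1}\ge n^{-1/2}$ and $J\ge n/\log_2n$, so $\rho J\ge100$ for large $n$.

The code is all of $\mathbb F_n^m$, so its gap at rate $1/2$ is $1/2$. Thus (10) gives $\lambda_3(1/2)\le5/6$. Since $t-1\ge y-3\ge y/4$, (11) proves (b).

**Parameters for (a).** Put $m=\lfloor pn/400\rfloor-1$ and $t=\lfloor pm\rfloor$. As $n\to\infty$, $pm\to\infty$ uniformly over the allowed $p$. By the Berry–Esseen theorem, $\Pr[\mathrm{Bin}(m,p)\ge t]\in[\frac13,\frac23]$ for large $n$. Hence $\rho J\ge100$.

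It remains to bound the gap of $\mathrm{Unif}(\mathcal C)$ at rate $p$. The characters of $\mathcal C$ are indexed by linear functionals $v$ on $\mathcal C$. Given the symbols in $S$, a character is determined if $v$ vanishes on every codeword that is zero on $S$. Otherwise it has conditional mean zero. So the characters are eigenfunctions of $\Gamma_p^*\Gamma_p$, with eigenvalues
$$\lambda_v=\Pr[S\text{ determines }v].$$

Let $v\ne0$, and condition on $|S|<t$. Enlarge $S$ to a uniformly random set of $t-1$ evaluation points, listed in random order as $\alpha_1,\dots,\alpha_{t-1}$. If $S$ determines $v$, then
$$v\Big(\prod_{i<t}(x-\alpha_i)\Big)=0.$$
The left side is a multi-affine polynomial in $\alpha_1,\dots,\alpha_{t-1}$. It is nonzero, because its coefficients on the elementary symmetric polynomials are $\pm v(x^j)$ for $0\le j<t$.

A nonzero multi-affine polynomial becomes identically zero for at most one value of any given variable. Revealing the $\alpha_i$ one at a time, the probability that it vanishes is at most
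$$\frac t{m-t}\le\frac p{1-p}\le\frac13.$$
Therefore $1-\lambda_v\ge\frac13\cdot\frac23=\frac29$, and (10) gives $\lambda_3(p)\le25/27$. Finally, $t-1\ge p^2n/1000$ for large $n$, so (11) proves (a). ∎

## Appendix D. Proofs for Section 5

Example 1 follows from part 1 of Lemma 6, since a single uniform bit has gap $1-q$.

For Example 2, consider one component at rate $1/2$, and write $\lambda=\lambda_2(1/2)$. We may assume $\lambda>0$. Let $g$ be a unit eigenfunction of $\Gamma\Gamma^*$ with mean zero and eigenvalue $\lambda$, and put $f=\Gamma^*g$. Then $\mathrm{Var}(f)=\lambda$.

Expand $g$ as in Appendix B.4, with keep rate $1/2$. Then
$$f(x)-g_{\{i\}}(x)=\mathbb E[g(x_S)\mid i\notin S],$$
which does not depend on $x_i$. Hence $\mathbb E\,\mathrm{Var}(f\mid X_{-i})\le\|g_{\{i\}}\|^2$. The Poincaré inequality and Parseval's identity give
$$\lambda\le C_0\sum_i\|g_{\{i\}}\|^2\le C_0\big(\|g\|^2-\|f\|^2\big)=C_0(1-\lambda).$$
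So each component has gap at least $1/(1+C_0)$, and part 3 of Lemma 6 completes the proof. ∎
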